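# Low-Stretch Bases of Generalized Networks and Combinatorial Interior Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every real matrix with $n$ rows and at most two nonzeros per column has a basis in which the columns have average $\ell_1$-norm $O(\log n\log\log n)$. This extends low-stretch spanning trees to generalized networks with arbitrary gains. The bound is optimal up to the factor $\log\log n$, and it fails by a polynomial factor for three nonzeros per column. For positive gains of any size, we sample a basis of polylogarithmic average stretch in $\tilde O(m)$ operations on reals, where $m$ is the number of columns. The fundamental circuits of such bases can replace the step direction subroutine in Goldfarb and Lin's interior point method for generalized minimum cost flow. From the same starting point, the resulting randomized method needs $\tilde O(m^2L)$ operations instead of $\tilde O(m^2n^2L)$, where $L$ is the input length.

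## 1. Introduction

We study the set of step directions that a combinatorial interior point method for generalized flows has to consider. The method of Goldfarb and Lin ([13]), which builds on that of Wallacher and Zimmermann ([19]), augments flow along one unit gain cycle or bicycle at a time. It searches all of these circuits by solving a system with two variables per inequality (TVPI). The generalized network simplex method examines only the fundamental circuits of one basis, which is far cheaper. Can a basis be chosen, without looking at the costs, so that its fundamental circuits suffice for the interior point method?

For ordinary networks a random low-stretch spanning tree has this property. That observation underlies the minimum cost flow algorithm of Chen et al. ([6]). With gains, a tree path can multiply flow by an exponentially large factor. Moreover, a cycle usually leaves an excess, which the same basis must absorb.

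We prove that low-stretch bases nevertheless exist for all gains, positive or negative, with average stretch $O(\log n\log\log n)$. The only earlier bound that we know for arbitrary gains is $n$, attained by a basis of maximum determinant. The proof starts from the node labels that [13] interprets as the minimum cost of absorbing a unit of flow. These labels define a metric in which short paths have gain close to 1.

Section 2 relates stretch to the step direction problem, and Section 3 introduces the metric. We construct the bases in Section 4. In Section 5 we give a nearly linear construction for positive gains, with a larger polylogarithmic stretch, and in Section 6 we apply it to generalized minimum cost flow. Section 7 contains lower bounds, and Section 8 discusses related work.

Running times count operations on reals, including comparisons, logarithms and rounding. The notation $\tilde O$ hides powers of $\log m$, and also of $\log L$ in bounds that involve $L$. We write $\log$ for $\log_2$. "With high probability" means with probability at least $1-m^{-c}$ for any desired constant $c$.

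## 2. Potential reduction along fundamental circuits

Consider the problem $\min\{c^\top x:\bar Ax=\bar b,\ 0\le x\le u\}$. The column of $\bar A$ for an arc $e$ has $-1$ at its tail and the gain $\gamma_e>0$ at its head. For a feasible $x$ with $0<x<u$ and a lower bound $\zeta$ on the optimal value, the potential used in [13] is
$$\phi=4m\ln(c^\top x-\zeta)-\sum_e\ln\big(x_e(u_e-x_e)\big).$$
Let $\omega_e=1/x_e+1/(u_e-x_e)$. Divide column $e$ of $\bar A$ and entry $e$ of $\nabla\phi$ by $\omega_e$, and call the results $A$ and $g$. A *circulation* is a vector $\xi\ne0$ with $A\xi=0$. It represents the direction $\Delta x_e=\xi_e/\omega_e$, and its *ratio* is $g^\top\xi/\|\xi\|_1$.

**Theorem 1:** (Theorems 1 and 5 in [13], following [19])

(i) If a circulation has ratio at most $-\varepsilon$, where $0<\varepsilon\le1$, then a step of explicitly given length along it keeps $x$ interior and lowers $\phi$ by at least $\varepsilon^2/8$.

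(ii) If no circulation has ratio at most $-1/2$, then $(c^\top x+3\zeta)/4$ is a lower bound, and substituting it for $\zeta$ lowers $\phi$ by at least 1.

Now let $A$ be any matrix, with columns $a_e$. A *basis* $B$ is a maximal independent set of columns. For $b$ in the column space, $\mathrm{cost}_B(b)$ is the $\ell_1$-norm of the unique $y$ supported on $B$ with $Ay=b$. The *stretch* of $e$ is
$$\mathrm{str}_B(e)=\mathrm{cost}_B(a_e).$$
For unit gains this is the usual stretch of $e$ in the spanning tree $B$, with lengths $\omega$. The *fundamental circuit* of $e\notin B$ is the circulation supported on $B+e$ with entry 1 at $e$. Its norm is $1+\mathrm{str}_B(e)$.

**Lemma 1:** Let $\xi$ have ratio at most $-1/2$, and suppose that $\sum_e|\xi_e|(1+\mathrm{str}_B(e))\le S\|\xi\|_1$. Then some fundamental circuit of $B$, or its negative, has ratio at most $-1/(2S)$.

*Proof.* Write $\xi=\sum_{e\notin B}\xi_e\chi^e$, where $\chi^e$ is the fundamental circuit of $e$. If $|g^\top\chi^e|<\|\chi^e\|_1/(2S)$ for all $e\notin B$, then $|g^\top\xi|<\|\xi\|_1/2$, a contradiction. □

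## 3. Relabeled networks

Until Section 7, $A$ has at most two nonzeros per column. Its rows are *nodes*. A column with two nonzeros is an *edge*, and a column with one is a *half-edge*. Scaling rows and deleting redundant rows do not change any stretch, so we assume full row rank. A connected component has dependent rows only if it has no half-edge and all its cycles have gain 1. This is checked in linear time, and deleting any one of its rows then restores full rank.

Let the edge $e$ have entries $\alpha$ at $u$ and $\beta$ at $v$. For a half-edge we put $\beta=0$. The identity $\mathbf 1_u=a_e/\alpha-(\beta/\alpha)\mathbf 1_v$ says that a unit can be *pushed* from $u$ to $v$ at cost $1/|\alpha|$ and with *gain* $-\beta/\alpha$. Edges may be used in both directions.

Pushing a unit along a walk $W$ defines its gain $\gamma(W)$ and its total cost $\mathrm{cost}(W)$. To *absorb* a unit at $v$ is to solve $Ay=\mathbf 1_v$, at cost $\|y\|_1$. A closed walk $W$ with $\gamma(W)\ne1$ absorbs a unit at its first node at cost at most $\mathrm{cost}(W)/|1-\gamma(W)|$.

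Consider the TVPI system
$$r\ge0,\qquad \big|\,|\alpha|r_u-|\beta|r_v\big|\le1\quad\text{for every column}.\tag{1}$$
We call $A$ *normalized* if $r=\mathbf 1$ satisfies (1). Multiplying the rows by any positive solution normalizes $A$. In a normalized matrix, give each edge the *length*
$$\ell_e=\log\big(1+1/\min\{|\alpha|,|\beta|\}\big).$$
We write $|W|$ for the length of a walk and $d$ for distance. Distance within an edge set $F$ is $d_F$, and $d_F(e)\le\infty$ is that distance between the ends of $e$. The larger entry of an edge satisfies
$$w_e:=\max\{|\alpha|,|\beta|\}\le1+1/(2^{\ell_e}-1)\le1+2/\ell_e .$$

An edge has cost at most $2^{\ell_e}-1$ and absolute gain between $2^{-\ell_e}$ and $2^{\ell_e}$. By induction,
$$2^{-|W|}\le|\gamma(W)|\le2^{|W|},\qquad \mathrm{cost}(W)\le2^{|W|}-1.\tag{2}$$
A column is *tight at $u$* if $|\alpha|=1+|\beta|$. A walk is *tight* if each of its edges is tight at the node it leaves. For a tight walk,
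$$|\gamma(W)|=2^{-|W|},\qquad \mathrm{cost}(W)=1-2^{-|W|}.\tag{3}$$
We often use that $2^t-1\le t$ and $1-2^{-t}\ge t/2$ for $0\le t\le1$.

Put $\kappa_F(e)=1+\min\{1,d_F(e)\}/\ell_e$ for an edge, and $\kappa_F(e)=1$ for any other column.

**Lemma 2:** Let $A$ be normalized, and let every closed walk of negative gain have length at least 1. For any column set $F$ and any column $e$, we can write $a_e=Ay+b$, where $y$ is supported on $F$, $b$ is supported on the ends of $e$, and $\|y\|_1+\|b\|_1\le6\kappa_F(e)$.

*Proof.* If $e$ is not an edge, take $y=0$. Otherwise let $D=\ell_e+d_F(e)$. If $D\ge1$, then $1/\ell_e\le\kappa_F(e)$, and $y=0$ again works.

If $D<1$, push $\alpha$ from $u$ to $v$ along a shortest path in $F$. This costs at most $w_eD$. It leaves $\beta(1-\gamma(C))$ at $v$, where $C$ is the path closed by $e$. Since $\gamma(C)>0$, (2) bounds this amount by $w_eD$. Finally, $2w_eD\le6D/\ell_e=6\kappa_F(e)$. □

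We build bases by block elimination. Let $U$ be a set of rows and $F$ a set of columns with $A_{U,F}$ nonsingular. Let $y^e$ be the vector supported on $F$ for which $a_e-Ay^e$ vanishes on $U$, and choose $\lambda_e\ge1+\|y^e\|_1$. The *reduced matrix* $A'$ has the columns $(a_e-Ay^e)/\lambda_e$, with the rows $U$ deleted.

**Lemma 3:** If $B'$ is a basis of $A'$, then $B=F\cup B'$ is a basis of $A$. Moreover, $\mathrm{cost}_B(b)\le\mathrm{cost}_{B'}(b)$ if $b$ vanishes on $U$, and
$$1+\mathrm{str}_B(e)\le\lambda_e\big(1+\mathrm{str}_{B'}(e)\big).$$

*Proof.* The matrix $A'$ is a Schur complement with scaled columns, which gives the first claim. Column $f$ of $A'$ is the image under $A$ of $(\mathbf 1_f-y^f)/\lambda_f$, a vector of norm at most 1. This gives the second claim. Applying it to $b=a_e-Ay^e$ gives the third. □

We use two kinds of elimination, possibly together on disjoint node sets. To *ground* $U$, we take for $F$ a basis of the columns supported in $U$. To *contract* a rooted forest $F$, we take for $U$ its nonroot nodes. Each entry of a column is then left in place, absorbed, or pushed to a root. Hence $A'$ again has at most two nonzeros per column, and it has positive gains if $A$ does.

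## 4. Low-stretch bases

**Theorem 2:** (Abraham and Neiman [1]) There is a function $\sigma(n)=O(\log n\log\log n)$ with the following property. Given a connected multigraph $H$ with at most $n$ nodes, lengths $\ell>0$ and weights $\mu\ge0$, one can find in polynomial time a spanning tree $T$ with
$$\mathrm{diam}(T)=O(\mathrm{diam}(H)),\qquad\sum_e\mu_e\,d_T(e)/\ell_e\le\sigma(n)\sum_e\mu_e .$$

The statement in [1] has unit weights. For general weights, discard edges longer than the diameter and merge parallel edges. Then replace each edge by subdivided copies, in number proportional to its weight and rounded up. We may assume that $\sigma(n)\ge\log(n+1)$.

We will grow a tree around a cycle that absorbs flow cheaply. The cheapest cycle may not do: it can come close to itself, and keeping it would then stretch the edges across the gap. The next lemma finds a cycle without this defect.

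**Lemma 4:** Let $A$ be connected and of full row rank. Its rows can be scaled so that the hypotheses of Lemma 2 hold and there is a half-edge or cycle $Z$ with these properties:

(a) $Z$ absorbs a unit at any of its nodes at cost at most 16;

(b) $\min\{1,d_Z(z,z')\}\le59\,d(z,z')$ for all nodes $z,z'$ of $Z$.

*Proof.* *Scaling.* If the solution set of (1) is bounded, choose $r$ maximizing $\sum_v r_v$. No single coordinate can be raised. Hence $r>0$, and after scaling every node has a tight column.

If the solution set is unbounded, there is a nonzero $r\ge0$ with $|\alpha|r_u=|\beta|r_v$ for all columns. By connectivity $r>0$, there are no half-edges, and all closed walks have gain $\pm1$. By the rank assumption, some closed walk has gain $-1$. Scale by a multiple of $r$ so large that this walk has length less than 1.

*Short negative walks.* Suppose, in either case, that some closed walk of negative gain has length less than 1. Halve $r$ until there is none. Each halving preserves (1) and at most doubles the lengths. So a shortest negative closed walk $Z$ now has length in $[1,2)$, and (a) follows from (2).

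A path between two nodes of $Z$ that is shorter than both arcs of $Z$ would split $Z$ into two shorter closed walks, one of them negative. Thus $Z$ is a cycle and $d_Z=d$ on its nodes.

*Tight cycles.* Otherwise every node has a tight column. Following these columns, we reach a tight half-edge, which serves as $Z$, or a tight cycle $Z_0$.

Call a directed arc $P$ of $Z_0$ with at least one edge *bent* if its ends are at distance at most $\min\{1,|P|\}/4$. The whole cycle is bent. Let $P$ be a bent arc with the fewest edges. If $P$ is the whole cycle, then $Z_0$ satisfies (b), and it satisfies (a) by (3). Otherwise $P$ has distinct ends $p,p'$, and
$$\min\{1,d_P(x,x')\}\le4\,d(x,x')\quad\text{for }x,x'\in P,\ \{x,x'\}\ne\{p,p'\}.\tag{4}$$

Let $Q$ be a shortest path from $p$ to $p'$, and let $\delta(z)=d(z,P)$. Scan the nodes of $Q$ in nondecreasing order of $\delta$. Mark $z$ unless a marked node lies at distance less than $4\delta(z)$ from it. Then $p$ and $p'$ are marked, and the following hold.

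(M1) Distinct marked nodes satisfy $d(y,y')\ge4\max\{\delta(y),\delta(y')\}$.

(M2) Every $z\in Q$ has a marked $y'$ with $\delta(y')\le\delta(z)$ and $d(y',z)\le4\delta(z)$.

(M3) If $y$ is marked and $z\in Q$, then $\delta(y)\le\delta(z)+d(y,z)/4$.

To see (M3), assume $\delta(z)<\delta(y)$ and take $y'$ from (M2). Then $y'\ne y$, so $4\delta(y)\le d(y,y')\le d(y,z)+4\delta(z)$.

Join each marked node to $P$ by a shortest path, its *rung*, which ends at its *foot*. As we pass through the marks from $p$ to $p'$, the signed advances of the feet along $P$ sum to $|P|\ge4|Q|$. Hence there are consecutive marks $y_1,y_2$, at some distance $q$, whose feet $x_1,x_2$ bound a forward arc $P'$ of $P$ of length $a\ge4q$.

Let $Q'$ be the part of $Q$ between $y_1$ and $y_2$. Let $J$ be the walk from $x_2$ to $x_1$ formed by $Q'$ and the two rungs. Let $Z$ be $P'$ followed by $J$. By (M1) and $q\le1/4$,
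$$|J|\le3q/2\le\tfrac38\min\{1,a\}.$$

*Property (a).* By (2) and (3), $|\gamma(Z)|\le2^{-5a/8}$, so $|1-\gamma(Z)|\ge\frac5{16}\min\{1,a\}$. A unit pushed once around $Z$ from any node never exceeds 2 in absolute value. It traverses $J$ and at most two tight pieces. Its cost is therefore at most $2(|J|+2\min\{1,a\})\le5\min\{1,a\}$. This proves (a).

*Property (b).* Let $d=d(z,z')$, and measure $d_Z$ between positions on the closed walk. We first show that $d_Z\le5d$ when $z,z'\in J$.

- If both lie on $Q'$, or on the same rung, then $d_Z=d$.
- If they lie on different rungs, then $d\ge q/2$ by (M1), so $d_Z\le3d$.
- Let $z$ lie on the rung of $y$ at distance $t$ from $y$, and let $z'\in Q'$. Then $\delta(z')\le d+\delta(y)-t$ and $d(y,z')\le d+t$. Now (M3) gives $t\le5d/3$, so $d_Z\le2t+d\le5d$.

If $z,z'\in P'$, then $\min\{1,d_Z\}\le5d$. This follows from (4), except for the pair $\{p,p'\}$, which in that case equals $\{x_1,x_2\}$ and lies on $J$.

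Finally let $z\in J$ and $z'\in P'$, so that $\delta(z)\le d$. If $z$ lies on a rung, it is at distance $\delta(z)$ from the foot. If $z\in Q'$, then by (M2) one of $y_1,y_2$ is within $4\delta(z)$ of $z$, and its rung has length at most $5\delta(z)$. So some foot $x_j$ is within $9d$ of $z$ along $J$. Then $d(x_j,z')\le10d$, and $\min\{1,d_Z\}\le9d+50d$.

The case $d=0$ shows that $Z$ repeats no node. Since $|J|<|P'|$, it is not one edge traversed twice. Hence it is a cycle. □

**Theorem 3:** Let $A$ be a real matrix with $n$ rows and at most two nonzeros per column, and let $\mu\ge0$ be weights on its columns. Then $A$ has a basis $B$ with
$$\sum_e\mu_e\,\mathrm{str}_B(e)\le O(\log n\log\log n)\sum_e\mu_e .$$
For rational data, $B$ can be found in polynomial time.

*Proof.* Assume $\mu\ne0$ and fix $\mu_0=\sum_e\mu_e/n$. We repeat the following step until no rows remain.

Apply Lemma 4 to one component of the current matrix. Let $U_t=\{v:d(v,Z)\le t\}$, and define
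$$\mathrm{vol}(t)=\mu_0+\sum_{e\text{ inside }U_t}\mu_e+\sum_{e=uv,\ u\in U_t,\ v\notin U_t}\mu_e\,\frac{t-d(u,Z)}{\ell_e},$$
where both sums run over edges. This is the region growing argument of [12]. The function is nondecreasing and lies between $\mu_0$ and $(n+1)\mu_0$. So for some $t\in(0,1)$ its derivative is at most $\ln(n+1)\,\mathrm{vol}(t)$. Put $U=U_t$, and let $\mu(U)$ be the weight of the edges that meet $U$. Then
$$\sum_{e\text{ leaves }U}\mu_e/\ell_e\le\ln(n+1)\,(\mu_0+\mu(U)).\tag{5}$$

In the graph induced on $U$, identify the nodes of $Z$. The resulting graph has diameter at most 2. Let $T$ be its tree from Theorem 2, and let $F=Z\cup T$. Every node of $U$ is within distance $O(1)$ of $Z$ in $F$. By (2) and (a), $F$ absorbs a unit anywhere in $U$ at cost at most an absolute constant $C\ge1$. Since $|F|=|U|$, we can ground $U$ by $F$. We do so with $\lambda_e=\lceil1+\|y^e\|_1\rceil$.

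Lemma 2 gives $\|y^e\|_1\le6C\kappa_F(e)$, by absorbing the part of $b$ that lies in $U$. In particular, $\lambda_e=O(1)$ for half-edges.

Let $e$ be an edge inside $U$. Its tree path may enter and leave $Z$ at different nodes, but these are at distance at most $d_T(e)+\ell_e$. By (b),
$$\min\{1,d_F(e)\}\le60\,(d_T(e)+\ell_e).$$
Together with Theorem 2 and (5), this yields
$$\sum_{\text{edges }e\text{ meeting }U}\mu_e\lambda_e=O(\sigma(n))\,(\mu_0+\mu(U)).\tag{6}$$

Let $B$ be the union of the sets $F$. By Lemma 3, $1+\mathrm{str}_B(e)$ is at most the product of the factors $\lambda_e$ over all steps. The factor is 1 unless $e$ meets $U$. An edge that meets $U$ becomes a half-edge or zero, and a half-edge that meets $U$ becomes zero. Each column therefore appears in (6) at most once, and its only other nontrivial factor is $O(1)$. Summing (6) over at most $n$ steps proves the bound.

Each step needs one linear program, shortest path computations and one tree. The lengths are logarithms of rationals, so the comparisons in Lemma 4 can be made exactly. Constant-factor estimates suffice for (5) and Theorem 2. If the row scaling is undone after each step, the current matrix is a Schur complement of $A$ with columns divided by integers of polynomial length. □

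The minimax argument of [3] and [18] now gives oblivious routings for generalized networks whose arcs can be used in both directions.

**Corollary 1:** For $A$ as in Theorem 3 and capacities $u>0$, there is a distribution on bases with the following property. If $Ax=b$ has a solution with $|x|\le u$, then the expected basic solution $\bar x$ satisfies $|\bar x|\le O(\log n\log\log n)\,u$.

*Proof.* Let $y^e_f$ be the coefficient of $f$ when $a_e$ is expressed in $B$, and put $\mathrm{load}_B(f)=\sum_eu_e|y^e_f|/u_f$. Given $\mu>0$, apply Theorem 3 after multiplying column $e$ by $u_e/\mu_e$. This gives a basis with $\sum_f\mu_f\,\mathrm{load}_B(f)\le O(\sigma(n))\sum_f\mu_f$. By the minimax theorem, some distribution makes every expected load $O(\sigma(n))$. The basic solution for $b$ is $\sum_ex_ey^e$, whose entry at $f$ is at most $u_f\,\mathrm{load}_B(f)$ in absolute value. □

## 5. A basis in nearly linear time

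The construction above solves (1) again after every step. For positive gains, two approximate solutions are enough. We use two known results on graphs with at most $m$ nodes and edges.

(T) ([10], Theorem 1.3; see also [5]) For a connected graph with polynomially bounded positive integer lengths, one can sample in $\tilde O(m)$ time a spanning tree with $\mathbb E\,d_T(e)\le\nu_0\ell_e$ for every edge, where $\nu_0=\tilde O(1)$.

(P) ([17], Section 2) For any $\Delta>0$, one shortest path computation with exponential start times partitions the nodes into clusters and cuts each edge with probability $O(\ell_e\log m/\Delta)$. With high probability, every cluster induces a graph of radius at most $\Delta$, and every ball of radius $\Delta/\log m$ meets $O(\log m)$ clusters.

**Lemma 5:** There is $\nu=\tilde O(1)$ such that, for arbitrary positive lengths and any $R>0$, one can sample in $\tilde O(m)$ expected time a spanning forest $F$ with these properties:

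(i) every tree has diameter at most $R$;

(ii) $\mathbb E\min\{R,d_F(e)\}\le\nu\ell_e$ for every edge;

(iii) with high probability, every ball of radius $R/\nu$ meets at most $\nu$ trees.

*Proof.* We may take $m$ larger than any fixed constant. If a high-probability event on radii or numbers of rounds fails, we start again. This at most doubles all expectations.

We first strengthen (T) so that a graph of radius at most $a$ gets a tree of diameter $\tilde O(a)$. Attach a dummy leaf to the center by an edge of length $a$, and let $X$ consist of this leaf. In each round, identify the nodes of $X$, lengthen the edges at $X$ by $a$, and sample a tree $T$ by (T). Choose a threshold uniformly in $[6\nu_0a,12\nu_0a]$. Add to $X$ all nodes of at most that depth, together with their parent edges.

Every node has expected depth at most $3\nu_0a$, so it is added with probability at least $1/2$. With high probability there are $O(\log m)$ rounds, and the final diameter is then $\tilde O(a)$. Consider the first round that adds an end of $e$. The final distance between its ends is $d_T(e)$, unless its tree path meets $X$ or the threshold separates its ends. In any round these events have probability $O(\nu_0\ell_e/a)$. Thus the expected stretch is still $\tilde O(1)$.

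For arbitrary lengths, let $R_j=Rm^{-3j}$ for $j\ge0$. At level $j$, delete the edges longer than $R_j$ and contract those of length at most $R_{j+1}$. Apply (P) with $\Delta=R_j/\nu_1$, where $\nu_1$ is a large power of $\log m$. Each partition refines the preceding one, and for large $j$ the clusters are single nodes.

For each cluster of level $j$, form the graph on its subclusters of level $j+1$. Use the edges of length at most $R_j$, with their lengths raised to at least $R_{j+1}$. This graph has polynomially bounded length ratios and radius at most $R_j/\nu_1+mR_{j+1}$. The first part gives it a tree of diameter at most $R_j/4$. Let $F$ be the union of these trees. By induction, expanding the subclusters at most triples the length of a nonempty path, and clusters of level $j$ have diameter at most $R_j$ in $F$. This proves (i), and (iii) follows from (P) at level 0.

Property (ii) is trivial if $\ell_e>R$, so let $R_{j+1}<\ell_e\le R_j$. If level $j$ does not cut $e$, then its expected distance in $F$ is $\tilde O(\ell_e)$. Level $j$ cuts it with probability $\tilde O(\ell_e/R_j)$. In that case either $j=0$, or its ends share a cluster of level $j-1$ and their expected distance is $\tilde O(R_j)$. This proves (ii).

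Each edge occurs in at most one call of (P) and in at most one cluster graph. These graphs are built by sorting and union-find, skipping empty levels. After rescaling and gluing at a node, all cluster graphs share the same $O(\log m)$ calls of (T). □

For the rest of this section all gains are positive. The proof of Lemma 4 shows that the solution set of (1) is then bounded. Let $r$ be the solution that maximizes $\sum_vr_v$.

Call $\rho>0$ an *upper label* if every node $u$ has a column with $|\alpha|\rho_u\ge1+|\beta|\rho_v$. Choose such a column at each node. Pushing along these columns absorbs a unit at $u$ at cost at most $\rho_u$, by telescoping, so they form a basis.

Conversely, any basis $B$ gives the upper label $\rho_u=\mathrm{cost}_B(\mathbf 1_u)$. Indeed, each component of $B$ is a tree with a half-edge or with one more edge. Orient its cycle, if any, to have gain below 1, and direct the other edges toward the cycle or half-edge.

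The vector $r$ is an upper label, and $|a_e^\top r|\le1$ for all $e$. Hence $r_u$ is the minimum cost of absorbing a unit at $u$, and every upper label is at least $r$.

The algorithms below do not know $r$. For the analysis we scale the rows so that $r=\mathbf 1$, and $\ell$ refers to this scaling. Given $\rho$ and a number $M$, the algorithms can compute
$$\ell^M_e=\log\big(1+M/\min\{|\alpha|\rho_u,|\beta|\rho_v\}\big).$$
If $\rho\le M$, then $\ell^M_e\ge\ell_e$. If $\rho\ge M/k$ at both ends, where $k\ge1$, then $\ell^M_e\le k\ell_e$.

For a closed walk put $h(C)=|\log\gamma(C)|$. By (2),
$$0<|C|\le1\ \text{ and }\ h(C)\ge\varepsilon|C|\quad\Longrightarrow\quad C\text{ absorbs a unit at cost at most }2/\varepsilon.\tag{7}$$
If the ends of an edge $f$ lie in one tree of a forest, let $C_f$ be the closed walk formed by $f$ and its tree path. For a walk $W$ on the nodes of one tree, the log-gains of $W$ and of the tree path between its ends differ by at most $\sum_{f\in W}h(C_f)$. Sums over walks count multiplicities.

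**Lemma 6:** Let the gains be positive and put $K=120\nu$. In $\tilde O(m)$ expected time one can compute an upper label $\rho$ that satisfies $\rho\le Kr$ with high probability.

*Proof.* *An initial label.* As in Borůvka's algorithm, let every node pick a column whose entry in its row is largest in absolute value. Each component of the picks leads to a half-edge or to a directed cycle. In the first case, ground the component. In the second, cancel the pick of one node on the cycle and contract the component to that node.

An entry is eliminated by following the picks, and every multiplier on the way has absolute value at most 1. So $\lambda_e=2n+1$ is admissible, and the number of rows at least halves. Repeating this gives, in $O(m\log n)$ time, a basis whose stretches are all at most $M_0=(2n+1)^{1+\log n}$. Its upper label is at most $M_0r$.

*One round.* Suppose that $\rho\le M$ in the scaling $r=\mathbf 1$, where $M\ge K$. Sample $F$ by Lemma 5 with lengths $\ell^M$ and $R=1$. Let $\hat\rho_u$ be the least of the following numbers:

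- $(1+|\beta|\rho_v)/|\alpha|$, for each column at $u$;
- the cost of absorbing a unit at $u$ by $C_f$, for each edge $f$ at $u$ such that $C_f$ is defined and $\gamma(C_f)\ne1$.

Let $\rho'_v$ be the minimum of $\mathrm{cost}(W)+\gamma(W)\hat\rho_u$ over all tree paths $W$ from $v$ to a node $u$, including the empty path. Prefix products and sums, lowest common ancestors, and two passes over each tree compute $\rho'$ in $\tilde O(m)$ time.

We have $\rho'\le\rho$, and we claim that $\rho'$ is an upper label. This is immediate at $v$ unless $\rho'_v$ is the cost of absorbing at $v$ by some $C_f$. In that case orient $C_f$ to have gain below 1. Each of its nodes reaches the tail of $f$ by following this orientation inside the tree. So at every node of $C_f$, the label $\rho'$ is at most the cost of absorbing by $C_f$. The edge of $C_f$ that leaves $v$ then satisfies the required inequality.

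*Progress.* Let $t=1/(5\nu)$, so that $K=24/t$. We show that each node $v$ has $\rho'_v\le(1-t/8)M$ with probability at least $1/2$. We may assume $\rho_v\ge M/2$.

Follow tight columns from $v$. Let $P$ be the longest initial part of this walk that has length at most $t$ and visits only nodes with $\rho\ge M/2$. Let $e$ be the next tight column and $z$ its other end, if there is one. By (ii), with probability at least $1/2$,
$$\sum_{f\in P}\min\{1,d_F(f)\}\le4\nu t<1 .$$
Then the nodes of $P$ lie in one tree, and $\sum_{f\in P}|C_f|\le1$.

If $h(C_f)\ge(t/2)|C_f|$ for some $f\in P$, then (7) gives $\rho'_v\le1+8/t\le M/2$. Otherwise the tree path between the ends of $P$ has gain at most $2^{t/2-|P|}$, and
$$\rho'_v\le1+2^{t/2-|P|}\big(1+2^{-\ell_e}\rho_z\big)\le3+2^{-t/2}M\le(1-t/8)M .$$
The term with $\rho_z$ is absent if $e$ is a half-edge. The middle inequality holds because otherwise $\rho_z<M/2$ or $|P|+\ell_e>t$.

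After $O(\log m)$ rounds we may thus replace $M$ by $(1-t/8)M$, with high probability. Since $\log M_0=O(\log^2m)$, a total of $\tilde O(1)$ rounds brings $M$ below $K$. □

In the following algorithm, $\tau=K\nu$ and $R=1/(12\tau^2)$. Forests are sampled by Lemma 5 with lengths $\ell^K$, on the graph induced by the remaining nodes. Each tree gets an arbitrary root.

**Algorithm LB** (*low-stretch basis*):

1. Compute $\rho$ by Lemma 6.
2. Repeat $\Theta(\log m)$ times: sample a forest with diameter bound 1. For each tree, with root $o$, look for an edge $f$ such that pushing a unit from $o$ to an end of $f$ and absorbing it by $C_f$ costs at most $73\tau^3\rho_o$. If there is one, put the tree and $f$ into $B$ and remove the nodes of the tree.
3. Sample a forest with diameter bound $R$ and put it into $B$.
4. Ground the removed nodes and contract the last forest. Take $\lambda_e$ to be 1 plus the costs of eliminating the entries of $a_e$ separately.
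5. Apply Lemma 6 to the reduced matrix, and add the basis of the resulting upper label to $B$.

**Theorem 4:** Let $A$ have at most two nonzeros per column and positive gains. Algorithm LB returns a basis $B$ in $\tilde O(m)$ expected time. There is a number $S=\tilde O(1)$, depending only on $m$, such that for every fixed $\mu\ge0$, with probability at least $1/2$,
$$\sum_e\mu_e\big(1+\mathrm{str}_B(e)\big)\le S\sum_e\mu_e .$$

*Proof.* The time bound follows from Lemmas 5 and 6, and $B$ is a basis by Lemma 3. Assume that Step 1 succeeds. Then $\ell\le\ell^K\le K\ell$, so the forests satisfy (i)–(iii) for the lengths $\ell$, with $\tau$ in place of $\nu$. We show that, with high probability, $B$ absorbs a unit at every node at cost $\tilde O(1)$. At the removed nodes this cost is at most $\Lambda=1+146\tau^3K$.

Call a closed walk $W$ *skew* if $0<|W|\le1/(4\tau)$ and $h(W)\ge|W|/(6\tau^2)$. Suppose that, in a round of Step 2, a node lies on a skew walk $W$ of the remaining graph. With probability at least $1/2$ we have $\sum_{f\in W}\min\{1,d_F(f)\}\le2\tau|W|<1$. Then the nodes of $W$ lie in one tree, and $\sum_{f\in W}|C_f|\le3\tau|W|$. Some $f\in W$ therefore has $h(C_f)\ge|C_f|/(18\tau^3)$, and by (7) the tree is removed. With high probability, no skew walk survives Step 2.

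Let $\hat r$ be the vector of minimum absorbing costs in the reduced matrix. It is defined at the roots. For any other remaining node, let $\hat r_v$ be the gain of its tree path to the root times the value at that root. Put $\hat r=0$ on the removed nodes. System (1) for the reduced matrix says that $\big||\alpha|\hat r_u-|\beta|\hat r_v\big|\le\lambda_e$, and $\lambda_e\le1+\Lambda(|\alpha|+|\beta|)$. For a column that is tight at $u$, this gives
$$\hat r_u\le3\Lambda+2^{-\ell_e}\hat r_v ,\tag{8}$$
without the last term if it is a half-edge.

Let $M=\max\hat r$ be attained at a remaining node $v$, and let $t=R/\tau$. Follow tight columns from $v$. Let $P$ be the longest initial part that has length at most $t$ and avoids the removed nodes, and let $e$ be the next tight column. By (iii), $P$ meets at most $\tau$ trees of the last forest.

We shortcut $P$ as follows. Starting at $v$, move inside the current tree to the last visit of $P$ to that tree, take the next edge of $P$, and repeat. The resulting walk $P'$ has the same ends as $P$. It consists of at most $\tau$ tree paths and at most $\tau-1$ tight edges.

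The walks $P$ and $P'$ form a closed walk of length at most $2t+\tau R\le3\tau R=1/(4\tau)$. This closed walk is not skew, so its value of $h$ is at most $3\tau R/(6\tau^2)=t/2$. Hence $\gamma(P')\le2^{t/2-|P|}$.

Now apply (8) to the tight edges of $P'$ and to $e$. Along a tree path, $\hat r$ at the start equals the gain times $\hat r$ at the end. All partial gains of $P'$ are at most 2. Either $e$ is a half-edge, or it leads to a removed node, or $|P|+\ell_e>t$. In every case
$$M\le6\tau\Lambda+2^{-t/2}M,$$
so $M\le24\tau\Lambda/t=\tilde O(1)$. By Lemmas 3 and 6, $B$ absorbs a unit at every remaining node at cost at most $1+2KM$.

Lemma 2 now gives $\mathrm{str}_B(e)\le\tilde O(1)\,\kappa_B(e)$ for all $e$, with high probability. For an edge $e$, let $F$ be the forest of the first round that removes one of its ends, or the forest of Step 3 if there is no such round. Then $d_B(e)\le d_F(e)$. Summing (ii) over all the forests gives
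$$\mathbb E\,\kappa_B(e)\le1+O(\tau\log m)+\tau/R=\tilde O(1).$$
Markov's inequality, applied to $\sum_e\mu_e\kappa_B(e)$, completes the proof. □

## 6. Generalized minimum cost flow problem

We return to the setting of Section 2. As in [13], we start from an interior feasible flow and a lower bound with $\phi=O(mL)$. While $c^\top x-\zeta>2^{-L}$, we have $\phi\ge-O(mL)$. So there is a bound $N=O(S^2mL)$ on the number of iterations that each lower $\phi$ by at least $1/(32S^2)$.

**Algorithm FC** (*fundamental circuits*):

Repeat the following while $c^\top x-\zeta>2^{-L}$, for at most $N$ iterations.

1. Form $A$ and $g$, and draw $\lceil\log(mN)\rceil$ independent bases by Algorithm LB.
2. If a fundamental circuit of one of them, taken with either sign, has ratio at most $-1/(2S)$, augment along it as in Theorem 1(i).
3. Otherwise set $\zeta\leftarrow(c^\top x+3\zeta)/4$.

**Theorem 5:** Given an interior feasible flow and a lower bound with $\phi=O(mL)$, Algorithm FC performs $\tilde O(mL)$ circuit augmentations and $\tilde O(m^2L)$ expected operations. With probability at least $1-1/m$, it returns a feasible flow whose cost is within $2^{-L}$ of the optimum.

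*Proof.* Suppose that a circulation $\xi$ has ratio at most $-1/2$ at the current point. Apply Theorem 4 with $\mu=|\xi|$, and then Lemma 1. Each basis supplies a circuit for Step 2 with probability at least $1/2$. Thus, with probability at least $1-1/m$, Step 3 is only ever taken when Theorem 1(ii) applies. In that event every iteration lowers $\phi$ by at least $1/(32S^2)$, and $\zeta$ remains a lower bound.

It remains to price a basis in $\tilde O(m)$ time. One traversal solves $a_f^\top\pi=g_f$ for $f\in B$, and then $g^\top\chi^e=g_e-a_e^\top\pi$. The part of $\chi^e$ in $B$ consists of $O(1)$ paths, along each of which a single amount is pushed, and at most two half-edges. So $\|\chi^e\|_1$ is obtained from lowest common ancestors and prefix gains and costs. □

For the generalized circulation problem, the row of the sink is deleted and the arcs at the sink become half-edges. Theorem 5 holds for that problem with the same proof.

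## 7. Lower bounds

Even with unit gains there are graphs in which every spanning tree has average stretch $\Omega(\log n)$ ([2]). So Theorem 3 is optimal up to the factor $\log\log n$. Its sparsity assumption cannot be relaxed.

**Theorem 6:** For infinitely many $n$ there is an $n\times2n$ zero-one matrix with three ones per column in which every basis has average stretch $n^{\Omega(1)}$.

*Proof.* There are such matrices with six ones per row whose bipartite row-column graph has girth greater than $4k$, where $k=\Omega(\log n)$ ([11], Appendix C). Let $\chi$ be the fundamental circuit of a nonbasic column $e$. Let $M_j$ be the sum of $|\chi_f|$ over the columns at distance $2j$ from $e$, so that $M_0=1$.

Up to distance $2k$, the graph is a tree rooted at $e$. Each row equation forces the children of that row to carry, in absolute value, at least as much as its parent. Each column above the last level has at least two child rows. Hence $M_{j+1}\ge2M_j$ for $j<k$, and $\mathrm{str}_B(e)\ge2^k$. At least half of the columns are nonbasic. □

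## 8. Comparison with other work

Low-stretch spanning trees were introduced by Alon, Karp, Peleg and West ([2]). Avron and Boutsidis ([4]) relate them to column selection in general matrices, where the guarantees are polynomial and concern the $\ell_2$-norm. Theorem 3 loses only a constant factor against Theorem 2. Hajiaghayi ([14]) has recently announced logarithmic stretch for graphs. If that bound holds together with the diameter condition of Theorem 2, our proof gives the optimal $O(\log n)$ for all gains.

Daitch and Spielman ([9]) and Jiang, Kapralov, Li and Sidford ([15]) also rescale nodes to make a generalized network resemble an ordinary one. Their comparisons are spectral and do not produce a basis. In Lemma 4, the idea of cutting a closed curve at a minimal arc whose ends are close appears in the surgery lemma of Chen, Goodman, Hernandez and Spector ([7]). That lemma bounds the length of a curve inside each ball, whereas we need the distance bound (b) at all small scales. The marking rule that provides it is a Vitali selection.

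Among methods that augment along one circuit at a time, those of Goldfarb and Lin ([13]) and Wayne ([20]) have bounds of the form $\tilde O(m^2n^2L)$. Karczmarz's TVPI algorithm ([16]) can be substituted in [13], but its bound is at least $mn$ per step. Algorithm FC needs $\tilde O(m)$ per step. To our knowledge, Theorem 5 gives the best bound for methods of this kind. It is randomized and counts operations on reals, and we have not tried to minimize its logarithmic factors.

We do not claim an improvement over methods that solve linear systems. The algorithm of [15] reaches accuracy $\delta$ on data of magnitude $W$ in $\tilde O((m+n^{1.5})\,\mathrm{polylog}(W/\delta))$ time, and that of Dadush et al. ([8]) is strongly polynomial.
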